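\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\begin{document}

\title[Entanglement after random projective measurements]{Entanglement after random projective measurements: Convex ordering of the three invariant classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measurement in a random basis reduces entanglement by an amount that depends on the symmetry class of the basis. After a projective measurement, the Schmidt eigenvalues are the normalized eigenvalues of a corner of a randomly rotated Hermitian matrix. We prove that, for every fixed spectrum and in all dimensions, the corner eigenvalues decrease in convex order as the Dyson index $\beta>0$ grows. The $\beta$-Jacobi ensembles are ordered in the same way. Consequently, for any bipartite pure state and any finite sequence of local projective measurements in independent Haar-random bases, the average of every continuous entanglement monotone is nondecreasing from the orthogonal to the unitary to the symplectic class. For nontrivial bipartitions of random Slater determinants and of Haar-random states, the average von Neumann entropy increases strictly. The ordering can be reversed if the measurement is not projective.
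\end{abstract}

\maketitle

\section{Introduction}

Entanglement is the resource behind teleportation and many other quantum protocols, and local measurements consume it. For bipartite pure states this is described by majorization of the Schmidt eigenvalues~\cite{Nielsen,JP}. There is no single measure of entanglement, since every symmetric concave function of these eigenvalues defines one~\cite{Vidal}. Indeed, two independent random states of large dimension are typically incomparable~\cite{JKM}.

Random states come in three invariant classes, orthogonal, unitary and symplectic, with Dyson index $\beta=1,2,4$. Page~\cite{Page} studied the unitary class and Vivo~\cite{Vivo} the orthogonal one. Kumar and Pandey~\cite{KP} derived the average von Neumann entropy in all three. On evaluating their formulas numerically, they found it to be largest for $\beta=4$. A physical realization of that class was given in~\cite{YMG}, and the dependence on the class for large free-fermion systems was computed in~\cite{LKK}. Monotonicity in the dimension, at fixed $\beta$, has recently been proved for certain Laguerre moments~\cite{Hutnik,BD}. These works concern particular observables in ensembles with explicit densities.

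Our aim is to identify the general law behind the observation of~\cite{KP}. We show that it is a property of random projections, whatever the state on which they act. For an arbitrary Hermitian spectrum, the eigenvalues of a random compression decrease in convex order with $\beta$. The result can be iterated. It therefore covers the repeated random measurements used to model purification in monitored systems~\cite{FHH,BSC}, and it contains Haar-random states as a limiting case.

We know of two earlier special cases. A $1\times1$ corner is a Dirichlet average of the spectrum, and the convex ordering of such averages is due to Letac and Piccioni~\cite{LP}. The comparison of the two endpoints $\beta=0$ and $\beta=\infty$ is the majorization relation between the zeros of a polynomial and those of its derivatives~\cite{Pereira,Malamud}. The general case is harder because the eigenvalues of larger corners are nonlinear in the Dirichlet weights, and a convex function of them need not be convex in the weights. We replace convexity in the weights by a majorization inequality for one step of a P\'olya urn.

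The paper is organized as follows. Section 2 introduces the corners ensemble and states the main theorem. Section 3 describes random measurements on a bipartite system, and section 4 orders the resulting Schmidt eigenvalues. Section 5 treats the von Neumann entropy, and section 6 contains concluding remarks. The proofs are given in the appendices.

\section{Corners ensemble}

Let $\boldsymbol{H}=\boldsymbol{U}\,\mathrm{diag}(x_1,\ldots,x_n)\,\boldsymbol{U}^\dag$, where $x\in\mathbb{R}^n$ is fixed. The matrix $\boldsymbol{U}$ is Haar distributed on the real, complex or quaternion unitary group, for $\beta=1,2,4$ respectively. We write $x^{(k)}\in\mathbb{R}^k$ for the spectrum of the upper left $k\times k$ corner of $\boldsymbol{H}$. For $\beta=4$ each Kramers pair is counted once. Throughout, $\theta=\beta/2$.

\subsection{Joint probability density of eigenvalues}

Let $\Sigma_n$ be the simplex of probability vectors in $\mathbb{R}^n$. Let $\mathrm{D}(s)$ be the Dirichlet law on it, with density proportional to $\prod_i w_i^{s_i-1}$. For $w\in\Sigma_n$, denote by $\mu(x,w)\in\mathbb{R}^{n-1}$ the zeros, in decreasing order, of the monic polynomial
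\begin{equation}
\label{poly}
\sum_{i=1}^n w_i\prod_{l\neq i}(z-x_l).
\end{equation}
They are the eigenvalues of the compression of $\mathrm{diag}(x)$ to the hyperplane orthogonal to $(\sqrt{w_1},\ldots,\sqrt{w_n})$. The joint law of the corner spectra is generated by
\begin{equation}
\label{rec}
x^{(n)}=x,\qquad x^{(k-1)}=\mu(x^{(k)},w^{(k)}),
\end{equation}
where the $w^{(k)}\in\Sigma_k$ are independent with laws $\mathrm{D}(\theta,\ldots,\theta)$. For arbitrary $\beta>0$ this recursion is the definition of the $\beta$-corners ensemble~\cite{Neretin,GM}. We denote averages by $\langle\cdot\rangle_\beta$.

If $x_1>\cdots>x_n$ and $w$ has law $\mathrm{D}(s)$, then $\mu=\mu(x,w)$ has the Dixon--Anderson density~\cite{Anderson,Forrester}
\begin{equation}
\label{DA}
\frac{\Gamma(\sum_i s_i)}{\prod_i\Gamma(s_i)}\prod_{i<l}(x_i-x_l)^{1-s_i-s_l}\;\Delta(\mu)\prod_{j=1}^{n-1}\prod_{i=1}^n|\mu_j-x_i|^{s_i-1}
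\end{equation}
on the region $x_1>\mu_1>x_2>\cdots>\mu_{n-1}>x_n$. Here $\Delta(\mu)=\prod_{j<l}(\mu_j-\mu_l)$.

\subsection{Convex ordering of eigenvalues}

We write $u\prec v$ if $u$ is majorized by $v$. This means that the two vectors have the same sum and that, for each $r$, the $r$ largest entries of $u$ have sum at most that of the $r$ largest entries of $v$. It implies $f(u)\le f(v)$ for every symmetric convex $f$~\cite{MOA}.

For bounded random vectors in $\mathbb{R}^k$ we write $X\preceq Y$ if $\langle f(X)\rangle\le\langle f(Y)\rangle$ for all symmetric convex $f:\mathbb{R}^k\to\mathbb{R}$. If the entries of $X$ and $Y$ are listed in uniformly random order, the inequality then holds for all convex $f$. By Strassen's theorem~\cite{Strassen}, the two vectors can be coupled so that
\begin{equation}
\label{mart}
\langle Y\,|\,X\rangle=X.
\end{equation}
By Jensen's inequality it suffices that $f$ be symmetric, continuous and convex on a symmetric compact convex set containing both supports. Moreover, the inequality is strict if $f$ is strictly convex and the two laws differ.

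\begin{theorem}
\label{main}
Let $n\geq2$ and $x\in\mathbb{R}^n$. Let $F$ be a convex function on $\mathbb{R}^1\times\cdots\times\mathbb{R}^n$ which is symmetric in the entries of each of its $n$ vector arguments. Then
\begin{equation}
\beta\mapsto\big\langle F(x^{(1)},\ldots,x^{(n)})\big\rangle_\beta
\end{equation}
is nonincreasing on $(0,\infty)$. In particular, each corner spectrum $x^{(k)}$ decreases with $\beta$ in the order $\preceq$. If $k<n$ and the $x_i$ are not all equal, then $\langle f(x^{(k)})\rangle_\beta$ is strictly decreasing for every symmetric strictly convex $f$.
\end{theorem}

Thus the average sum of the $r$ largest eigenvalues of any corner is nonincreasing in $\beta$. So is the integral of any convex function against its level density. The diagonal entries of $\boldsymbol{H}$ are differences of traces of successive corners, so the theorem also applies to every convex function of the diagonal.

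The Dirichlet weights become equal as $\beta\to\infty$, and they concentrate on a random vertex as $\beta\to0$. Let $\zeta^{(k)}$ be the vector of zeros of the $(n-k)$th derivative of $\prod_i(z-x_i)$. Continuity of $\mu$ gives, for symmetric convex $f$,
\begin{equation}
\label{ends}
f(\zeta^{(k)})\le\langle f(x^{(k)})\rangle_\beta\le{n\choose k}^{-1}\sum_{i_1<\cdots<i_k}f(x_{i_1},\ldots,x_{i_k}).
\end{equation}
The two bounds are the limits $\beta\to\infty$ and $\beta\to0$. The first limit is the crystallization studied in~\cite{GM}, which is thereby shown to be monotone. Table~\ref{tab} gives an example.

\begin{table}[ht]
\caption{\label{tab}Average largest eigenvalue of the $2\times2$ corner for $x=(1,0,-1)$, from (\ref{DA}) and (\ref{ends}).}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\beta\to0$ & $\beta=1$ & $\beta=2$ & $\beta=4$ & $\beta\to\infty$\\ \hline
0.66667 & 0.59321 & 0.58333 & 0.57917 & 0.57735\\ \hline
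\end{tabular}
\end{center}
\end{table}

Corners of a random projector form a Jacobi ensemble with integer parameters. The ordering extends to all real parameters.

\begin{theorem}
\label{jacobi}
Fix $N\geq1$ and $a,b>0$. The ensemble on $[0,1]^N$ with density proportional to
\begin{equation}
\label{jac}
|\Delta(y)|^\beta\prod_{j=1}^N y_j^{\beta a/2-1}(1-y_j)^{\beta b/2-1}
\end{equation}
decreases with $\beta\in(0,\infty)$ in the order $\preceq$.
\end{theorem}

\subsection{Reduction to an urn inequality}

Both theorems rest on the following operation, which is one step of a P\'olya urn. Draw an index $i$ with probability $w_i$, and move $w$ a fraction $\tau$ of the way towards the vertex $\boldsymbol{e}_i$. The corresponding averaging operator is
\begin{equation}
(P_\tau h)(w)=\sum_{i=1}^n w_i\,h\big((1-\tau)w+\tau\boldsymbol{e}_i\big),\qquad 0<\tau<1.
\end{equation}
The central fact is that this operation spreads the zeros of (\ref{poly}) on average.

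\begin{proposition}
\label{urn}
Let the $x_i$ be distinct, let $w\in\Sigma_n$ have positive entries, and let $0<\tau<1$. Then
\begin{equation}
\label{urnineq}
\mu(x,w)\prec\sum_{i=1}^n w_i\,\mu\big(x,(1-\tau)w+\tau\boldsymbol{e}_i\big).
\end{equation}
\end{proposition}

The second ingredient says that lowering $\theta$ amounts to applying such steps.

\begin{proposition}
\label{deriv}
Fix $\alpha_1,\ldots,\alpha_n>0$. Let $w$ have law $\mathrm{D}(\theta\alpha)$ and put $c=\theta\sum_i\alpha_i$. For every bounded measurable $h$,
\begin{equation}
\label{gen}
\theta\frac{d}{d\theta}\langle h(w)\rangle=-\lim_{\epsilon\to0}\int_\epsilon^1\big\langle (P_\tau h-h)(w)\big\rangle\frac{(1-\tau)^c}{\tau^2}\,d\tau.
\end{equation}
\end{proposition}

Equation (\ref{gen}) can be viewed as an infinitesimal form of Pitman's coagulation identity for Poisson--Dirichlet laws~\cite{Pitman}. Its jumps are those of a generalized Fleming--Viot process~\cite{BLG}. The two propositions are proved directly in \ref{appA} and \ref{appB}.

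Now let $f$ be symmetric and convex, and put $h(w)=f(\mu(x,w))$. Jensen's inequality followed by (\ref{urnineq}) gives $P_\tau h\geq h$. Hence, by (\ref{gen}),
\begin{equation}
\label{step}
\big\langle f(\mu(x,w))\big\rangle_{\mathrm{D}(\theta\alpha)}\le\big\langle f(\mu(x,w))\big\rangle_{\mathrm{D}(\theta'\alpha)},\qquad\theta>\theta'>0.
\end{equation}
By continuity this also holds when some $x_i$ coincide. Theorems~\ref{main} and~\ref{jacobi} follow by iterating (\ref{step}); see \ref{appC}.

\section{Bipartite system under random measurements}

A pure state of two subsystems $\mathbb{A}$ and $\mathbb{B}$, of dimensions $N\le M$, is specified by its $N\times M$ coefficient matrix $\boldsymbol{G}$, with $\mathrm{tr}\,\boldsymbol{G}\boldsymbol{G}^\dag=1$. Its Schmidt vector $\lambda\in\Sigma_N$ is the spectrum of $\boldsymbol{G}\boldsymbol{G}^\dag$. The entries of $\boldsymbol{G}$ are real, complex or quaternion according to the class. We compare the classes starting from the same $\lambda$.

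A \emph{random projective measurement} on $\mathbb{A}$ consists of three operations.
\begin{enumerate}
\item Zero rows may be appended to $\boldsymbol{G}$, bringing their total number to $L$. This allows for an ancilla.
\item The matrix is multiplied on the left by a Haar-distributed $L\times L$ unitary of the given class.
\item The rows are divided into blocks of prescribed sizes. A block $\boldsymbol{B}$ is selected with Born probability $\mathrm{tr}\,\boldsymbol{B}\boldsymbol{B}^\dag$, and after normalization it is the new state.
\end{enumerate}
A measurement on $\mathbb{B}$ does the same to the columns.

A \emph{protocol} is a sequence of a bounded number of such measurements, with independent unitaries. The measured subsystem, $L$ and the block sizes may depend on earlier outcomes. They do not depend on $\beta$ or on the unitaries. The unitaries and the outcomes are recorded, so the final state is pure.

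For a block with $k$ rows, the spectrum of $\boldsymbol{B}\boldsymbol{B}^\dag$ is distributed as the $k\times k$ corner spectrum generated from $(\lambda,0,\ldots,0)\in\mathbb{R}^L$. Using (\ref{rec}) for these corners defines the action of a protocol on Schmidt vectors for every $\beta>0$. We denote the final Schmidt vector, written with $N$ entries, by $\Lambda_\beta$. Its law includes the Born weights.

\section{Ordering of Schmidt eigenvalues}

\subsection{Projective measurements}

By a continuous entanglement monotone we mean a continuous symmetric concave function on $\Sigma_N$~\cite{Vidal}. Examples are the von Neumann entropy, the R\'enyi entropies of order between zero and one, the linear entropy, and the sums of the smallest Schmidt eigenvalues.

\begin{theorem}
\label{meas}
Fix an initial Schmidt vector $\lambda$ and a protocol, and let $\beta>\beta'>0$.
\begin{enumerate}
\item We have $\Lambda_\beta\preceq\Lambda_{\beta'}$. Thus every continuous entanglement monotone has at least as large an average for $\beta$ as for $\beta'$.
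\item The ensemble $\Lambda_\beta$ can be converted exactly into the ensemble $\Lambda_{\beta'}$ by one further generalized measurement on $\mathbb{A}$. This measurement depends on the state and may have a continuum of outcomes.
\item Suppose that the protocol is a single measurement having a block of size $k$ with $2\le k<L$. Suppose also that $\lambda$ has at least two nonzero entries and that $(\lambda,0,\ldots,0)\in\mathbb{R}^L$ is not constant. Then the inequality in (i) is strict for every strictly concave monotone.
\end{enumerate}
\end{theorem}

The proof is in \ref{appD}. As an application, take $\mathbb{B}$ to be a reference system and measure $\mathbb{A}$ repeatedly, as in~\cite{FHH,BSC}. For every initial state, and after any number of measurements, the average purity under orthogonal dynamics is at least that under unitary dynamics. The latter is in turn at least that under symplectic dynamics.

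\subsection{Non-projective measurements}

The restriction to projective measurements cannot be dropped. Take $\lambda=(p,1-p)$ and the two measurement operators $\mathrm{diag}(\sqrt b,\sqrt{1-b})\,\boldsymbol{U}$ and $\mathrm{diag}(\sqrt{1-b},\sqrt b)\,\boldsymbol{U}$, where $1/2<p,b<1$. For either outcome, the unnormalized reduced density matrix has determinant $d=p(1-p)b(1-b)>0$ and trace
\begin{equation}
t=\frac12\pm(2p-1)(2b-1)\Big(|U_{11}|^2-\frac12\Big).
\end{equation}
The variable $|U_{11}|^2$ has the beta law with parameters $(\theta,\theta)$. The Born average of the smaller Schmidt eigenvalue is therefore $\langle t-\sqrt{t^2-4d}\,\rangle_\beta$. The function being averaged is strictly convex in $|U_{11}|^2$. By theorem~\ref{jacobi} with $N=1$, the average of this entanglement monotone strictly \emph{decreases} with $\beta$.

\section{Average von Neumann entropy}

The entropy $\mathcal{E}(\lambda)=-\sum_j\lambda_j\ln\lambda_j$ is strictly concave. Its average after a random projective measurement thus increases strictly with $\beta$ under the conditions of theorem~\ref{meas}(iii). We record two further cases.

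Consider first a Slater determinant of $m$ fermions on $n$ sites, whose occupied subspace is Haar distributed in one of the three classes. The entanglement entropy of $k$ of the sites is~\cite{Peschel}
\begin{equation}
\label{slater}
-\sum_{j=1}^k\big[y_j\ln y_j+(1-y_j)\ln(1-y_j)\big],
\end{equation}
where $y$ is the $k\times k$ corner spectrum of the projector onto that subspace. For $\beta=4$ the sites, fermions and eigenvalues are counted in Kramers pairs, as in~\cite{LKK}. The function (\ref{slater}) is strictly concave on $[0,1]^k$, so theorem~\ref{main} gives the following.

\begin{corollary}
For all $0<m<n$ and $0<k<n$, the average of (\ref{slater}) increases strictly from $\beta=1$ to $\beta=2$ to $\beta=4$.
\end{corollary}

Consider next a Haar-random pure state. Its Schmidt vector follows the fixed trace Wishart--Laguerre ensemble~\cite{KP}, whose density on $\Sigma_N$ is proportional to
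\begin{equation}
\label{ft}
|\Delta(\lambda)|^\beta\prod_{j=1}^N\lambda_j^{\beta(M-N+1)/2-1}.
\end{equation}
This is a limit of (\ref{jac}), and \ref{appD} shows that the ordering passes to the limit.

\begin{corollary}
\label{haar}
For $2\le N\le M$, the ensemble (\ref{ft}) decreases with $\beta\in(0,\infty)$ in the order $\preceq$. Its average entropy $E^{(\beta)}(M,N)$ is strictly increasing in $\beta$.
\end{corollary}

In particular, the inequalities $E^{(1)}<E^{(2)}<E^{(4)}$ tabulated in~\cite{KP} hold for all $2\le N\le M$.

\section{Conclusion}

We have proved that the corners of a randomly rotated matrix with any fixed spectrum decrease in convex order with the Dyson index. This orders the three invariant classes for every initial pure state and every protocol of random projective measurements. The largest average entropy of the symplectic class among Haar-random states is one instance of this ordering. The two-qubit example shows that it does not extend to all invariant operations. We do not know whether it holds for the partial trace of a randomly rotated mixed state, or for entanglement swapping between two arbitrary states by a joint measurement in a random basis.

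\appendix

\section{Proof of the urn inequality}
\label{appA}

Relabel so that $x_1>\cdots>x_n$. Put $m=n-1$, $\mu=\mu(x,w)$ and
\begin{equation}
S(z)=\sum_{i=1}^n\frac{w_i}{z-x_i}=\frac{\prod_{l=1}^m(z-\mu_l)}{\prod_{i=1}^n(z-x_i)}.
\end{equation}
The function $S$ has negative derivative between its poles. Hence $x_{l+1}<\mu_l<x_l$, and
\begin{equation}
\label{recip}
\frac1{S(z)}=z-\mathrm{const}-\sum_{l=1}^m\frac{\rho_l}{z-\mu_l},\qquad\rho_l=-\frac1{S'(\mu_l)}>0.
\end{equation}

\emph{An identity for the displacements.} Fix $i$ and let $y=\mu(x,(1-\tau)w+\tau\boldsymbol{e}_i)$. The $y_l$ are the zeros of $S_i(z)=(1-\tau)S(z)+\tau/(z-x_i)$. They satisfy $x_{l+1}<y_l<x_l$. Also $y_l\neq\mu_l$, because $S_i(\mu_l)\neq0$. By (\ref{recip}), the function $R(z)=(z-x_i)S_i(z)/S(z)$ has the two forms
\begin{equation}
\label{R}
R(z)=z-\gamma-\tau\sum_{l=1}^m\frac{\rho_l}{z-\mu_l}=(z-x_i)\prod_{l=1}^m\frac{z-y_l}{z-\mu_l},
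\end{equation}
where $\gamma$ is a constant. We compare them at a zero and at a pole, in the manner familiar from discrete-time Calogero--Moser systems~\cite{NP}.

The equation $R(y_j)=0$ reads
\begin{equation}
\label{zero}
y_j-\gamma=\frac{\tau\rho_j}{y_j-\mu_j}+\tau\sum_{l\neq j}\frac{\rho_l}{y_j-\mu_l}.
\end{equation}
The function $(z-\mu_j)R(z)$ equals $-\tau\rho_j$ at $z=\mu_j$. Computing its derivative there from each form in (\ref{R}) gives
\begin{eqnarray}
\nonumber
\fl
\mu_j-\gamma-\tau\sum_{l\neq j}\frac{\rho_l}{\mu_j-\mu_l}\\
\label{pole}
=-\tau\rho_j\Big[\frac1{\mu_j-x_i}+\frac1{\mu_j-y_j}+\sum_{l\neq j}\Big(\frac1{\mu_j-y_l}-\frac1{\mu_j-\mu_l}\Big)\Big].
\end{eqnarray}
On subtracting (\ref{pole}) from (\ref{zero}), both $\gamma$ and the terms in $1/(y_j-\mu_j)$ cancel. We obtain
\begin{equation}
\label{disp}
y_j-\mu_j=\frac{\tau\rho_j}{\mu_j-x_i}+\tau\sum_{l\neq j}J_{jl},
\end{equation}
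where
\begin{equation}
J_{jl}=\frac{\rho_j}{\mu_j-y_l}+\frac{\rho_l}{y_j-\mu_l}-\frac{\rho_j+\rho_l}{\mu_j-\mu_l}=-J_{lj}.
\end{equation}

\emph{Averaging.} Let a bar denote the average over $i$ with weights $w_i$. Set
\begin{equation}
d_j=\overline{y_j}-\mu_j,\qquad D_r=d_1+\cdots+d_r.
\end{equation}
Both $\mu$ and $\overline y$ are in decreasing order. We must therefore show that $D_m=0$ and that $D_r\geq0$ for $1\le r<m$.

The first term on the right of (\ref{disp}) averages to $\tau\rho_jS(\mu_j)=0$. Antisymmetry of $J$ then gives $D_m=0$ and
\begin{equation}
\label{Dr}
D_r=\tau\sum_{j\le r<l}\overline{J_{jl}}.
\end{equation}
For $j<l$ the numbers $\mu_j-y_l$, $y_j-\mu_l$ and $\mu_j-\mu_l$ are all positive. The function $1/t$ on $t>0$ lies above its tangent at $t=\mu_j-\mu_l$. Therefore
\begin{equation}
\label{tangent}
\overline{J_{jl}}\geq\frac{\rho_jd_l-\rho_ld_j}{(\mu_j-\mu_l)^2},\qquad j<l.
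\end{equation}

\emph{A minimum principle.} If $m=1$ there is nothing more to prove. Otherwise choose $r\in\{1,\ldots,m-1\}$ for which $D_r$ is smallest. Equations (\ref{Dr}) and (\ref{tangent}) say that $\sum_j\kappa_jd_j\geq0$, where
\begin{eqnarray}
\kappa_j=1+\tau\sum_{l>r}\frac{\rho_l}{(\mu_j-\mu_l)^2}\qquad(j\le r),\\
\kappa_j=-\tau\sum_{l\le r}\frac{\rho_l}{(\mu_l-\mu_j)^2}\qquad(j>r).
\end{eqnarray}
Since the $\mu_j$ decrease, we have $0<\kappa_1\le\cdots\le\kappa_r$ and $\kappa_{r+1}\le\cdots\le\kappa_m<0$. Thus for $j\neq r$ we have both $\kappa_j-\kappa_{j+1}\le0$ and $D_j\geq D_r$. Summation by parts gives
\begin{equation}
\fl
0\le\sum_{j=1}^m\kappa_jd_j=\sum_{j=1}^{m-1}(\kappa_j-\kappa_{j+1})D_j\le\sum_{j=1}^{m-1}(\kappa_j-\kappa_{j+1})D_r=(\kappa_1-\kappa_m)D_r.
\end{equation}
As $\kappa_1-\kappa_m>0$, the smallest partial sum is nonnegative. This proves proposition~\ref{urn}.

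\section{Derivative of a Dirichlet average}
\label{appB}

Fix $\theta$ and put $s=\theta\alpha$. Neither side of (\ref{gen}) changes when a constant is added to $h$, so we may assume that $\langle h\rangle=0$ at this value of $\theta$. Differentiating the Dirichlet density gives
\begin{equation}
\label{cov}
\theta\frac d{d\theta}\langle h\rangle=\Big\langle h(w)\sum_is_i\ln w_i\Big\rangle.
\end{equation}

In the $i$th term of $\langle P_\tau h\rangle$, substitute $v=(1-\tau)w+\tau\boldsymbol{e}_i$. This maps $\Sigma_n$ onto $\{v\in\Sigma_n:v_i\geq\tau\}$, and
\begin{equation}
w_i\prod_lw_l^{s_l-1}\,dw=(1-\tau)^{-c}\,v_i\Big(1-\frac\tau{v_i}\Big)^{s_i}\prod_lv_l^{s_l-1}\,dv.
\end{equation}
Writing $t_+=\max(t,0)$, we get
\begin{equation}
\label{cv}
(1-\tau)^c\langle P_\tau h\rangle=\Big\langle h(w)\sum_iw_i(1-\tau/w_i)_+^{s_i}\Big\rangle.
\end{equation}

For $a,t>0$ define
\begin{equation}
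\chi_a(t)=\int_t^\infty\frac{(1-u)_+^a}{u^2}\,du-\frac1t-a\ln t.
\end{equation}
Its derivative $[1-at-(1-t)_+^a]/t^2$ is bounded on $(0,1]$, so $\chi_a$ has a finite limit at zero. For $t\geq1$ it equals $-1/t-a\ln t$. Multiplying (\ref{cv}) by $\tau^{-2}$ and integrating over $[\epsilon,1]$ gives
\begin{equation}
\Big\langle h(w)\Big[\frac1\epsilon+c\ln\epsilon-\sum_is_i\ln w_i+\sum_i\chi_{s_i}(\epsilon/w_i)\Big]\Big\rangle.
\end{equation}
The first two terms in the bracket are constants and contribute nothing. Each $\chi_{s_i}(\epsilon/w_i)$ tends to a constant as $\epsilon\to0$. It is also bounded in absolute value by $C+s_i|\ln w_i|$, which is integrable, so its contribution tends to zero. The limit is therefore the negative of (\ref{cov}). This proves proposition~\ref{deriv}.

\section{Proofs of theorems \ref{main} and \ref{jacobi}}
\label{appC}

\emph{Monotonicity in theorem~\ref{main}.} Put $F_1^\beta=F$ and, for $k=2,\ldots,n$,
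\begin{equation}
\label{Fk}
F_k^\beta(x^{(k)},\ldots,x^{(n)})=\big\langle F_{k-1}^\beta\big(\mu(x^{(k)},w),x^{(k)},\ldots,x^{(n)}\big)\big\rangle,
\end{equation}
where $w\in\Sigma_k$ has law $\mathrm{D}(\theta,\ldots,\theta)$. By (\ref{rec}), $F_n^\beta(x)=\langle F\rangle_\beta$.

We claim that each $F_k^\beta$ is convex, and symmetric in each vector argument. Symmetry follows from the exchangeability of $w$. For fixed $w$, the compression of $\mathrm{diag}(u)$ is linear in $u$. The sum of the $r$ largest eigenvalues of a symmetric matrix is a convex function of the matrix~\cite{MOA}. Hence
\begin{equation}
\mu(tu+(1-t)v,w)\prec t\mu(u,w)+(1-t)\mu(v,w),\qquad0\le t\le1.
\end{equation}
If $F_{k-1}^\beta$ is convex and symmetric, it is monotone under majorization in its first argument. The function averaged in (\ref{Fk}) is then convex, and the claim follows by induction.

Let $\beta>\beta'$ and suppose that $F_{k-1}^\beta\le F_{k-1}^{\beta'}$. In (\ref{Fk}), first replace $F_{k-1}^\beta$ by $F_{k-1}^{\beta'}$. Then apply (\ref{step}) to the first argument, with the others held fixed. This gives $F_k^\beta\le F_k^{\beta'}$, and the case $k=n$ is the assertion.

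\emph{Strictness in theorem~\ref{main}.} Let $e_2$ be the second elementary symmetric polynomial. For the vector $x^{(k)}$, let $m_k$ be the mean of its entries and let $q_k=2e_2(x^{(k)})/[k(k-1)]$. The average of (\ref{poly}) over exchangeable weights is the normalized derivative of $\prod_i(z-x_i)$. Therefore, for every $\beta$,
\begin{equation}
\label{e2}
\langle m_k\rangle_\beta=m_n\quad(k\geq1),\qquad\langle q_k\rangle_\beta=q_n\quad(k\geq2).
\end{equation}

The entries of $x^{(k)}$ have empirical variance $\sigma_k^2=(k-1)(m_k^2-q_k)$. We also have
\begin{equation}
(k-1)m_{k-1}=km_k-\sum_iw_i^{(k)}x_i^{(k)},
\end{equation}
and the last sum has conditional mean $m_k$ and conditional variance $\sigma_k^2/(k\theta+1)$. It follows that
\begin{equation}
\langle m_{k-1}^2\rangle_\beta-q_n=\frac{k\,[(k-1)\theta+1]}{(k-1)(k\theta+1)}\,\big(\langle m_k^2\rangle_\beta-q_n\big).
\end{equation}
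The product of these factors telescopes, and we find
\begin{equation}
\label{var}
\mathrm{Var}\Big(\sum_{j=1}^kx_j^{(k)}\Big)=\frac{k(n-k)\,\sigma_n^2}{(n-1)(n\theta+1)}.
\end{equation}
For $k<n$ and $\sigma_n>0$, the laws of $x^{(k)}$ for different $\beta$ are thus distinct. Strictness follows from (\ref{mart}).

\emph{Proof of theorem~\ref{jacobi}.} We use Anderson's recursion~\cite{Anderson}. Let $u\in[0,1]^{N-1}$ follow (\ref{jac}) with parameters $(N-1,a+1,b+1)$. Independently, let $w\in\Sigma_{N+1}$ have law $\mathrm{D}(\theta b,\theta,\ldots,\theta,\theta a)$, and put $y=\mu((1,u,0),w)$. By (\ref{DA}), the ordered vectors $u$ and $y$ have joint density proportional to
\begin{equation}
\Delta(u)\Delta(y)\prod_{j,l}|y_j-u_l|^{\theta-1}\prod_jy_j^{\theta a-1}(1-y_j)^{\theta b-1}
\end{equation}
on the interlacing region. We integrate over $u$, using the normalization of (\ref{DA}) with $y$ in place of $x$. This shows that $y$ follows (\ref{jac}) with parameters $(N,a,b)$.

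For symmetric convex $f$, let $V^\beta(u)$ be the average of $f(y)$ over $w$. As above, $V^\beta$ is symmetric and convex. By (\ref{step}), $V^\beta\le V^{\beta'}$ for $\beta>\beta'$. For $N=1$ the vector $u$ is empty, and this is the assertion. For $N>1$, induction on $N$ gives
\begin{equation}
\langle f(y)\rangle_\beta=\langle V^\beta(u)\rangle_\beta\le\langle V^{\beta'}(u)\rangle_\beta\le\langle V^{\beta'}(u)\rangle_{\beta'}=\langle f(y)\rangle_{\beta'}.
\end{equation}

\section{Proofs of theorem \ref{meas} and corollary \ref{haar}}
\label{appD}

Let $\mathcal{C}_r$ be the class of symmetric convex functions on $\mathbb{R}^r$ that are positively homogeneous of degree one. These are the functions
\begin{equation}
f(x)=\max_{v\in K}\;v\cdot x,
\end{equation}
with $K$ compact and invariant under permutations. Affine functions on $\Sigma_N$ are restrictions of linear ones. Hence every continuous symmetric convex function on $\Sigma_N$ is a uniform limit of restrictions of members of $\mathcal{C}_N$. To establish the order $\preceq$ on $\Sigma_N$, it is enough to test it on $\mathcal{C}_N$.

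For $k\geq r$, each $f\in\mathcal{C}_r$ has an extension $\widetilde f\in\mathcal{C}_k$ with $\widetilde f(x,0,\ldots,0)=f(x)$ for all $x\geq0$. To construct it, extend each $v\in K$ to length $k$ by repeating its smallest entry, and take all permutations of the resulting vectors.

\emph{Theorem~\ref{meas}(i).} Fix a sequence of outcomes and follow the coefficient matrix without normalizing it. At each stage its nonzero squared singular values are contained in a nonnegative vector $x\in\mathbb{R}^r$, with $r=N$ initially. A block of size $k$ replaces $x$ by the $k\times k$ corner spectrum generated from $(x,0,\ldots,0)\in\mathbb{R}^L$. This spectrum is nonnegative and has at most $r'=\min(r,k)$ nonzero entries, so we keep its $r'$ largest entries.

The Born probability of the whole sequence is the sum of the entries of the final vector. By homogeneity, for $f\in\mathcal{C}_N$,
\begin{equation}
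\label{born}
\langle f(\Lambda_\beta)\rangle=\sum_{\mathrm{outcome\ sequences}}\langle f(x_{\mathrm{final}},0,\ldots,0)\rangle_\beta,
\end{equation}
where the averages on the right carry no Born weights.

We treat each term by backward induction on the stage. The claim is that its conditional average, given the current vector $x$, is the restriction of some $V^\beta\in\mathcal{C}_r$, and that $V^\beta(x)\le V^{\beta'}(x)$ for $x\geq0$. This is clear at the last stage. If it holds at one stage with functions $W^\beta\in\mathcal{C}_{r'}$, then at the preceding stage we may take
\begin{equation}
V^\beta(x)=\big\langle\widetilde{W}^\beta(x^{(k)})\big\rangle_\beta,\qquad x^{(L)}=(x,0,\ldots,0).
\end{equation}
This function is homogeneous, and it is symmetric and convex by \ref{appC}. For $x\geq0$, the induction hypothesis and theorem~\ref{main} give
\begin{equation}
V^\beta(x)\le\big\langle\widetilde{W}^{\beta'}(x^{(k)})\big\rangle_\beta\le\big\langle\widetilde{W}^{\beta'}(x^{(k)})\big\rangle_{\beta'}=V^{\beta'}(x).
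\end{equation}
Thus every term of (\ref{born}) is nonincreasing in $\beta$.

\emph{Theorem~\ref{meas}(ii).} List the entries in random order. By (\ref{mart}) there is a probability kernel $Q(p,dp')$ which carries the law of $\Lambda_\beta$ to that of $\Lambda_{\beta'}$ and satisfies $\int p'\,Q(p,dp')=p$. In particular, $p_j=0$ forces $p'_j=0$ almost surely.

We use the measurement of Jonathan and Plenio~\cite{JP}. In the Schmidt basis of a state with Schmidt vector $p$, let $\boldsymbol{K}_{p'}$ be diagonal, with entries $\sqrt{p'_j/p_j}$ on the support of $p$ and $1$ elsewhere. Then $\int\boldsymbol{K}_{p'}^\dag\boldsymbol{K}_{p'}\,Q(p,dp')$ is the identity. Each $\boldsymbol{K}_{p'}$ maps the given state to a unit vector with Schmidt vector $p'$. The outcome therefore has law $Q(p,\cdot)$, as required.

\emph{Theorem~\ref{meas}(iii).} It suffices to show that $\Lambda_\beta$ and $\Lambda_{\beta'}$ have different laws. Take $f$ to be the Euclidean norm in (\ref{born}). Every term is monotone, so it is enough that the term of the given block be strictly monotone.

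Let $X$ and $Y$ be the corner spectra of that block for $\beta$ and $\beta'$, coupled as in (\ref{mart}). Suppose that $x\geq0$ has length $l$ and $r$ positive entries, and that all $w_i>0$. Then (\ref{poly}) shows that $\mu(x,w)$ has exactly $\min(r,l-1)$ positive entries. Our assumptions therefore give $e_2(X)>0$ almost surely.

If $\langle|X|\rangle=\langle|Y|\rangle$, equality in Jensen's inequality forces $Y=tX$ for a random $t\geq0$ with $\langle t\,|\,X\rangle=1$. By (\ref{e2}),
\begin{equation}
0=\langle e_2(Y)\rangle-\langle e_2(X)\rangle=\big\langle(t-1)^2e_2(X)\big\rangle.
\end{equation}
Hence $Y=X$ almost surely, which contradicts (\ref{var}).

\emph{Corollary~\ref{haar}.} Take $a=M-N+1$ in (\ref{jac}), and let $b\to\infty$. The unnormalized density of $\xi=\theta by$ converges to $|\Delta(\xi)|^\beta\prod_j\xi_j^{\theta a-1}e^{-\xi_j}$. For $\theta b\geq2$ it is dominated by the same expression with $e^{-\xi_j/2}$ in place of $e^{-\xi_j}$.

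Under the limiting law, $\sum_j\xi_j$ has mean $\theta MN$. It is independent of $\lambda=\xi/\sum_j\xi_j$, which has density (\ref{ft}). Hence, for $f\in\mathcal{C}_N$,
\begin{equation}
\lim_{b\to\infty}b\,\langle f(y)\rangle_\beta=MN\,\langle f(\lambda)\rangle_\beta.
\end{equation}
The ordering now follows from theorem~\ref{jacobi}. For $N\geq2$ the densities (\ref{ft}) with different $\beta$ are distinct, so (\ref{mart}) makes the entropy inequality strict.

\section*{References}
\begin{thebibliography}{99}
\bibitem{Nielsen} Nielsen M A 1999 {\it Phys. Rev. Lett.} {\bf 83} 436
\bibitem{JP} Jonathan D and Plenio M B 1999 {\it Phys. Rev. Lett.} {\bf 83} 1455
\bibitem{Vidal} Vidal G 2000 {\it J. Mod. Opt.} {\bf 47} 355
\bibitem{JKM} Jain V, Kwan M and Michelen M 2024 Entangled states are typically incomparable, arXiv:2406.03335
\bibitem{Page} Page D N 1993 {\it Phys. Rev. Lett.} {\bf 71} 1291
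\bibitem{Vivo} Vivo P 2010 Entangled random pure states with orthogonal symmetry: exact results, arXiv:1006.0088
\bibitem{KP} Kumar S and Pandey A 2011 Entanglement in random pure states: Spectral density and average von Neumann entropy, arXiv:1105.5418
\bibitem{YMG} Yagi H, Mochizuki K and Gong Z 2024 Threefold way for typical entanglement, arXiv:2410.11309
\bibitem{LKK} Liu Y, Kudler-Flam J and Kawabata K 2023 {\it Phys. Rev.} B {\bf 108} 085109
\bibitem{Hutnik} Hutn\'{\i}k O 2026 Dimension monotonicity in Laguerre ensembles I and II, arXiv:2608.12147 and arXiv:2608.12151
\bibitem{BD} Baslingker J and Dan B 2026 On the monotonicity of average singular values of complex Gaussian random matrices, arXiv:2608.27532
\bibitem{FHH} Fidkowski L, Haah J and Hastings M B 2021 {\it Quantum} {\bf 5} 382
\bibitem{BSC} Bulchandani V B, Sondhi S L and Chalker J T 2024 {\it J. Stat. Phys.} {\bf 191} 55
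\bibitem{LP} Letac G and Piccioni M 2018 Dirichlet curves, convex order and Cauchy distribution {\it Bernoulli} {\bf 24} 1
\bibitem{Pereira} Pereira R 2003 {\it J. Math. Anal. Appl.} {\bf 285} 336
\bibitem{Malamud} Malamud S M 2005 {\it Trans. Am. Math. Soc.} {\bf 357} 4043
\bibitem{Neretin} Neretin Yu A 2003 {\it Sb. Math.} {\bf 194} 515
\bibitem{GM} Gorin V and Marcus A W 2020 Crystallization of random matrix orbits {\it Int. Math. Res. Not.} {\bf 2020} 883
\bibitem{Anderson} Anderson G W 1991 {\it Forum Math.} {\bf 3} 415
\bibitem{Forrester} Forrester P J 2010 {\it Log-Gases and Random Matrices} (Princeton, NJ: Princeton University Press) chapter 4
\bibitem{MOA} Marshall A W, Olkin I and Arnold B C 2011 {\it Inequalities: Theory of Majorization and Its Applications} 2nd edn (New York: Springer)
\bibitem{Strassen} Strassen V 1965 {\it Ann. Math. Stat.} {\bf 36} 423
\bibitem{Pitman} Pitman J 1999 {\it Ann. Probab.} {\bf 27} 1870
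\bibitem{BLG} Bertoin J and Le Gall J-F 2003 {\it Probab. Theory Relat. Fields} {\bf 126} 261
\bibitem{Peschel} Peschel I 2003 {\it J. Phys. A: Math. Gen.} {\bf 36} L205
\bibitem{NP} Nijhoff F W and Pang G-D 1994 {\it Phys. Lett.} A {\bf 191} 101
\end{thebibliography}

\end{document}
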